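# Formal Robustness Guarantees from Cross-Lipschitz Regularization Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees depend on the largest gradient of a classifier near an input, whereas Cross-Lipschitz regularization penalizes only the mean squared gradient. We ask whether the minimizer of the regularized cross-entropy nevertheless comes with a guarantee. We show that the population minimizer does, for every log-concave input distribution and arbitrary labels. Its decision at every input is constant on a ball whose radius is a universal function of the margin, the regularization parameter and the number of classes $K$. For two classes this holds in every norm, including the $\infty$-norm, and the radius is optimal up to an absolute constant. For $K$ classes it holds in the Euclidean norm, and the radius is optimal up to a factor $O(\log^2K)$.

## 1 Introduction

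Since the discovery of adversarial examples for neural networks [19], much work has gone into proving that a decision is stable near a given input. Hein and Andriushchenko [14] bounded the radius of stability using the margin and the *local cross-Lipschitz constant*, the maximum of $\|\nabla f_c-\nabla f_j\|$ over a ball. For training they replaced this maximum by a mean square over the data, which gives the Cross-Lipschitz functional, a variant of double backpropagation [12]. However, a mean does not control a maximum, and uninformative gradients can hide adversarial examples [4]. Guarantees have therefore relied on an additional ingredient: a modulus of continuity of the trained model [13], a hard Lipschitz constraint [9, 16], or randomized smoothing [10]. The last of these loses a power of the dimension in the $\infty$-norm [7].

Less is known about what the penalty achieves by itself. Campbell, Finlay and Oberman [8] relate it to Gaussian smoothing by an approximation argument, for the squared loss and a constant input density. Xu and Yang [21] prove convergence rates for gradient-penalized logistic regression, which control the gradient in $L^2$. For the squared loss and the Euclidean norm the minimizer is linear in the labels, and semigroup gradient bounds [6] apply directly. The cross-entropy is not uniformly convex and leads to a nonlinear elliptic system. Lipschitz estimates that use only the size of the right-hand side, such as [3], have constants depending on the domain and the norm. They also scale like $1/\lambda$ in the regularization parameter, whereas we will see that $1/\sqrt\lambda$ is correct. Closest to our result are the pointwise gradient bounds of Modica [18] and of Andrews and Xiong [2]. These concern autonomous scalar equations, so they allow neither input-dependent labels nor several classes.

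In this paper we prove that for log-concave inputs the penalty alone yields a guarantee at every point. To our knowledge this is the first such result for the gradient-penalized cross-entropy. The radius can be read off from the output of the classifier. It does not depend on the dimension, the spread of the data, the class frequencies or the regularity of the labels. We then show that the radius is nearly tight and that log-concavity cannot be dropped. Finally, we show that the minimizer has small certified error whenever some classifier has small robust error. All results concern the exact population minimizer, and the absolute constants in our proofs are large.

## 2 Formal Robustness Guarantees for the Regularized Classifier

Let $\mu=e^{-V}dx$ be a probability measure on an open convex set $\mathcal X\subseteq\mathbb R^d$, with $V$ convex. Examples are Gaussians and the uniform distribution on $(0,1)^d$. Let $\|\cdot\|$ be the norm used to measure perturbations and $\|\cdot\|_*$ its dual. Write $p_l(z)=e^{z_l}/\sum_je^{z_j}$, and let $L(l,z)=-\log p_l(z)$ be the cross-entropy. We minimize

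$$
J(f)=\int_{\mathcal X}\Big[\sum_{l=1}^K\eta_l\,L(l,f)+\frac{\lambda}{K^2}\sum_{l,j=1}^K\|\nabla f_l-\nabla f_j\|_*^2\Big]d\mu \tag{1}
$$

over all $f:\mathcal X\to\mathbb R^K$ such that $f$ and its weak gradient lie in $L^2(\mu)$. For $\eta_l(x)=\mathrm P(Y=l\mid X=x)$ and the Euclidean norm, this is the population version of the objective in [14].

We assume only that the $\eta_l\ge0$ are measurable, that $0<\sum_l\eta_l\le1$, and that $\int\eta_l\,d\mu>0$ for every $l$. Thus the data may also have any density with values in $(0,\Lambda]$ with respect to $\mu$, provided that the penalty is averaged over $\mu$. This replaces $\lambda$ by $\lambda/\Lambda$.

Adding a common function to all outputs does not change $J$, so we normalize $\sum_lf_l=0$. The *gap* of class $l$ is $u_l=\max_jf_j-f_l$. If $c$ is the predicted class at $x$, the *margin* is $m(x)=\min_{l\ne c}u_l(x)$. Throughout, $\kappa=1+\log_2K$, and $C$ denotes absolute constants that may change from line to line.

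### 2.1 The Guarantee

**Theorem 2.1.** *Let $\lambda>0$. Suppose that either $K=2$ and the norm is arbitrary, or $K\ge2$ and the norm is Euclidean. Then $J$ has a unique normalized minimizer. It is continuous, and for all $l$ and all $x,y\in\mathcal X$,*

$$
\Big|\sqrt{u_l(x)+\kappa^4}-\sqrt{u_l(y)+\kappa^4}\Big|\le C\sqrt{K/\lambda}\;\|x-y\|. \tag{2}
$$

*In particular, the decision at $x+\delta\in\mathcal X$ equals the decision at $x$ whenever*

$$
\|\delta\|<\frac1{2C}\sqrt{\frac\lambda K}\;\frac{m(x)}{\sqrt{m(x)+\kappa^4}}. \tag{3}
$$

*Proof.* If the decision changes, some gap falls from at least $m(x)$ to zero. Hence (2) implies (3). Uniqueness holds because the loss is strictly convex on $\{\sum_lz_l=0\}$.

Call the problem *regular* if

- $\mathcal X$ is bounded, smooth and strictly convex;
- $V$ and $\eta$ are smooth on $\overline{\mathcal X}$, and all $\eta_l$ are positive there;
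- $H=\frac12\|\cdot\|_*^2$ is smooth with positive definite Hessian away from the origin.

A regular problem is convex and coercive, so it has a minimizer. Dilating the inputs by a factor $s$ is equivalent to dividing $\lambda$ by $s^2$. Propositions 2.1 and 2.2 below therefore give (2) for regular problems.

In general, choose regular problems $J_k$ on domains $\mathcal X_k\uparrow\mathcal X$ with $|V_k-V|\le1/k$ on $\mathcal X_k$, with $\eta^k\mathbf 1_{\mathcal X_k}\to\eta$ in $L^2(\mu)$, and with norms converging to the given one. A Euclidean norm is kept fixed. Then $J_k(h)\to J(h)$ for every admissible $h$.

Let $f^k$ minimize $J_k$. Varying it by constants gives $\int p_l(f^k)e^{-V_k}\ge\int\eta^k_le^{-V_k}$, and the right side has a positive limit. Since $p_l\le e^{-u_l}$, each gap of $f^k$ is bounded, uniformly in large $k$, at some point of a fixed compact set. By (2) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $f$ satisfying (2). This $f$ is admissible, since it and its gradient grow at most polynomially and $\mu$ has all moments. Lower semicontinuity on compact subsets gives

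$$J(f)\le\liminf_k J_k(f^k)\le\lim_k J_k(h)=J(h)$$

for every admissible $h$. ∎

In the language of [14], inequality (2) is an a priori bound on the local cross-Lipschitz constants. Almost everywhere,

$$\|\nabla f_l-\nabla f_j\|_*^2\le C\,\frac K\lambda\,(u_l+u_j+\kappa^4).$$

A small value of $J$ would not imply this. For $d\ge2$ one can change the decision near any given point at arbitrarily small cost in (1). The proofs must therefore use the optimality equation.

### 2.2 Derivation of the Bound for Two Classes and Arbitrary Norms

Consider a regular problem with $K=2$ and $\lambda=1$. Put $g=f_1-f_2$ and $\sigma(t)=1/(1+e^{-t})$. With $Qg=e^V\operatorname{div}(e^{-V}\nabla H(\nabla g))$, the optimality equation is $Qg=\eta_2\sigma(g)-\eta_1\sigma(-g)$. Hence

$$
-\sigma(-g)\le Qg\le\sigma(g)\quad\text{in }\mathcal X,\qquad\langle\nabla H(\nabla g),n\rangle=0\quad\text{on }\partial\mathcal X, \tag{4}
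$$

where $n$ is the outer normal. Truncation shows that $g$ is bounded. Bounded weak solutions of such uniformly elliptic conormal problems lie in $C^{1,\alpha}(\overline{\mathcal X})$ [17]. By Schauder theory, $g$ is smooth near interior points where $\nabla g\ne0$.

We use the two-point maximum principle, as in [2, 15]. It is insensitive to the norm because the two gradients at a maximum are parallel. For a function $\Psi(a,b)$ with partial derivatives $\Psi_a<0<\Psi_b$, define

$$
T_\pm(\Psi)=\frac{\Psi_{aa}}{\Psi_a^2}\pm\frac{2\Psi_{ab}}{|\Psi_a\Psi_b|}+\frac{\Psi_{bb}}{\Psi_b^2},\qquad R(\Psi)=\sigma(a)|\Psi_a|+\sigma(-b)\Psi_b .
$$

**Lemma 2.1.** *Let $G>0$. Suppose that $\Psi(g(x),g(y))-G\|y-x\|$ has a local maximum on $\overline{\mathcal X}\times\overline{\mathcal X}$ at a pair $x\ne y$. Suppose also that $\Psi$ is $C^2$ with $\Psi_a<0<\Psi_b$ near $(g(x),g(y))$. Then $G^2T_\pm(\Psi)\le R(\Psi)$ at that point, for both signs.*

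*Proof.* Let $e=(y-x)/\|y-x\|$, and let $\xi$ be the gradient of the norm at $e$. Then $\|\xi\|_*=\langle\xi,e\rangle=1$ and $\nabla H(\xi)=e$.

If $y\in\partial\mathcal X$, then $\Psi_b\nabla g(y)=G\xi+tn$ for some $t\ge0$. Monotonicity of $\nabla H$ and strict convexity of $\mathcal X$ give $\langle\nabla H(G\xi+tn),n\rangle\ge G\langle e,n\rangle>0$. This contradicts (4). The case $x\in\partial\mathcal X$ is symmetric.

Both points are thus interior, with $\nabla g(x)=G\xi/|\Psi_a|$ and $\nabla g(y)=G\xi/\Psi_b$. Since $\nabla^2H$ is homogeneous of degree zero, $Q$ has the same second-order coefficients at $x$ and $y$, namely

$$\nabla^2H(\xi)=ee^T+\sum_iv_iv_i^T\quad\text{for some } v_i\text{ with }\langle\xi,v_i\rangle=0.$$

The distance $\|y-x\|$ is locally affine along each of the directions $(v_i,v_i)$ and $(\pm e,e)$. Fix the sign and sum the second derivatives along these directions. We obtain

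$$
0\ge G^2T_\pm(\Psi)+\Psi_aQg(x)+\Psi_bQg(y)+G\langle\nabla V(y)-\nabla V(x),e\rangle .
$$

The last term is nonnegative because $V$ is convex. By (4), the two middle terms sum to at least $-R(\Psi)$. ∎

The main task is to find one comparison function that works for all labels. We combine two branches. The second is used when $a$ and $b$ lie well on opposite sides of zero. Write $D=b-a$ and $w=\sqrt{1+(a+b)^2}$.

**Lemma 2.2.** *There are a constant $C_0$ and a continuous function $\Phi\ge0$ on $\{a\le b\}$ with the following properties. It vanishes on the diagonal, and $\Phi\ge D/\sqrt{2w}$ for $D\le1$. At every point with $a<b$ it is locally touched from below by a smooth function $\phi$ with $\phi_a<0<\phi_b$, such that at this point*

$$
\text{(i)}\ \ R(\phi)\le C_0\max\{T_+(\phi),T_-(\phi)\}\qquad\text{or}\qquad\text{(ii)}\ \ \max\{\phi,\,R(\phi),\,-T_-(\phi)\}\le C_0 .
$$

*Proof.* Put $S=2w-D$, $s=-a$ and $t=b$. Define

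$$
\phi_1=\frac D{\sqrt S}\quad\text{for }D\le\tfrac65w,\qquad\phi_2=100\Big(\frac{st}{\sqrt{s+t}}\Big)^{5/6}\quad\text{for }s,t>0,
$$

and let $\phi_2=0$ elsewhere. Set $\Phi=\max\{\phi_1,\phi_2\}$ for $D\le\frac65w$, and $\Phi=\phi_2$ otherwise.

If $D\ge\frac65w$, then $s,t\ge D/12\ge1/10$. On the curve $D=\frac65w$ this gives $\phi_2>\sqrt{3D/2}=\phi_1$. Hence $\Phi$ is continuous, and it suffices to check each branch where it equals $\Phi$.

*The first branch.* Put $r=D/S\le3/2$ and $\theta=(a+b)/w$, so that $S_a=2\theta+1$ and $S_b=2\theta-1$. Then $\nabla\phi_1=(-\alpha,\beta)/\sqrt S$, where $\alpha=1+rS_a/2$ and $\beta=1-rS_b/2$ lie in $[\frac14,\frac{13}4]$. In particular $\sqrt S\,R(\phi_1)\le\alpha+\beta\le\frac72$. Differentiating again gives

$$
\sqrt S\,T_\pm(\phi_1)=-D'S'+\tfrac34rS'^2-\frac D{w^3}\Big(\frac1\beta\pm\frac1\alpha\Big)^2,\qquad D'=\frac1\beta\mp\frac1\alpha,\quad S'=\frac{S_b}\beta\pm\frac{S_a}\alpha .
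$$

For the upper sign, $S'=4\theta/(\alpha\beta)$ and $D'=rS'/2$. For the lower sign, $D'=2+O(r)$ and $S'=-2+O(r)$. Therefore

$$
\sqrt S\,T_+(\phi_1)\ge\frac{4r\theta^2}{(\alpha\beta)^2}-\frac C{w^2},\qquad\sqrt S\,T_-(\phi_1)\ge4-Cr-\frac C{w^2}.
$$

Note that $\theta^2=1-w^{-2}$. If $w$ exceeds a suitable constant, (i) follows from the second bound for small $r$ and from the first bound for all other $r$. For the remaining bounded range of $w$, (ii) holds because $S\ge4/5$.

*The second branch.* Write $\phi_2=100e^{5\ell/6}$ with $\ell=\log s+\log t-\frac12\log(s+t)$, and put $z=s/(s+t)$. Then $\ell_s,\ell_t,\ell_{st}>0$ and

$$
-\frac{\ell_{ss}}{\ell_s^2}=1+z+\frac{z^2(1-z)}{(2-z)^2}\le1+z+\frac{z^2}4 .
$$

The same bound holds for $t$ with $1-z$ in place of $z$, and the two bounds sum to at most $13/4$. Consequently

$$
\phi_2\,T_-(\phi_2)\ge4-\frac65\cdot\frac{13}4=\frac1{10},\qquad\phi_2\,R(\phi_2)\le\phi_2^2\Big(\frac{e^{-s}}s+\frac{e^{-t}}t\Big).
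$$

By symmetry assume $s\le t$. Then (i) follows once we know that $s\ge1/C$ and $t\le Cs^{10}$. For $D\ge\frac65w$ this follows from $s\ge D/12\ge1/10$. Otherwise $\phi_2\ge\phi_1$, which implies $100s^{5/6}t^{5/12}\ge t/\sqrt{2+2t}$. As $s\le t$, this gives first $t\ge1/C$ and then $s\ge t^{1/10}/C$. ∎

**Proposition 2.1.** *For a regular problem with $K=2$ and $\lambda=1$, we have $\|\nabla g\|_*\le C\sqrt{1+|g|}$. In particular (2) holds.*

*Proof.* Fix a convex $C^2$ function $\Theta$ on $[0,\infty)$ such that $\Theta(0)=0$, the derivative $\Theta'\ge1$ is bounded, and $\Theta''=C_0\Theta'$ on $[0,C_0]$. Suppose that $\Theta(\Phi(g(x),g(y)))-G\|y-x\|$ has a positive maximum on the compact set $\{g(x)\le g(y)\}$. At the maximum $g(x)<g(y)$, so Lemma 2.1 applies to $\Psi=\Theta\circ\phi$. We have

$$
T_+(\Psi)=\frac{T_+(\phi)}{\Theta'},\qquad T_-(\Psi)=\frac{T_-(\phi)}{\Theta'}+\frac{4\Theta''}{\Theta'^2},\qquad R(\Psi)=\Theta'R(\phi).
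$$

In case (i) it follows that $G^2\le C_0\Theta'^2$, and in case (ii) that $3G^2\le\Theta'^2$. Both are impossible if $G$ is a large enough absolute constant. Thus $\Phi(g(x),g(y))\le G\|y-x\|$ whenever $g(x)\le g(y)$. Letting $y\to x$ gives the gradient bound. It implies (2) because the two gaps are the positive and negative parts of $g$. ∎

### 2.3 Derivation of the Bound for Multiple Classes

With three or more classes, a difference $f_l-f_j$ no longer satisfies (4), and we need a different argument. Consider a regular problem with the Euclidean norm and $4\lambda/K=1$. With $\mathcal Lh=e^V\operatorname{div}(e^{-V}\nabla h)$, the optimality equation is

$$
\mathcal Lf=\sum_{l}\eta_l\,(p(f)-e_l)\quad\text{in }\mathcal X,\qquad\partial_nf=0\quad\text{on }\partial\mathcal X, \tag{5}
$$

where $e_l$ is the $l$-th unit vector. Thus $|\mathcal Lf_l|\le1$, and $f$ is smooth on $\overline{\mathcal X}$ by elliptic regularity. Let $G$ be the smallest number $\ge2$ such that every $\sqrt{u_l+\kappa^4}$ is $G$-Lipschitz. It is finite, and we will show that $G\le C(\log G)^{3/2}$.

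Fix $x\in\mathcal X$. Let $X_t$ be the reflected diffusion with generator $\mathcal L$ started at $x$, with filtration $\mathcal F_t$ and semigroup $P_t$. For a random variable, $\|\cdot\|_q$ denotes the $L^q$ norm. We use the following standard consequences of the convexity of $\mathcal X$ and $V$; see [5], [6, Sections 4.7 and 5.5] and [20, Chapter 3]:

$$
\operatorname{Var}h(X_t)\le2t\,\mathrm E\|\nabla h(X_t)\|^2,\qquad\|\nabla P_th\|\le\frac{\sup|h|}{\sqrt{2t}}, \tag{6}
$$

$$
t\|\nabla P_th\|^2\le(P_th)^2\log\frac{P_t(h^2)}{(P_th)^2}\quad(h>0), \tag{7}
$$

$$
\big\|\mathrm E[h(X_{2t})\mid X_t]\big\|_2\le\|h(X_{2t})\|_{3/2}. \tag{8}
$$

Here (6) comes from the local and reverse Poincaré inequalities. Inequality (7) is the reverse logarithmic Sobolev inequality followed by Jensen's inequality, and (8) is local hypercontractivity.

Put $t_i=2^i$. The first lemma plays the role that the Alt–Caffarelli–Friedman formula [1] plays in free boundary problems.

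**Lemma 2.3.** *Let $n<N$. For bounded functions $\phi_i\ge0$ and any bounded submartingale of the form $Z(t)=v(t,X_t)\ge0$,*

$$
\mathrm E\prod_{i=n+1}^N\phi_i(X_{t_i})\le\prod_{i=n+1}^N\|\phi_i(X_{t_i})\|_6, \tag{9}
$$

$$
\|Z(t_n)\|_2\le\|Z(t_N)\|_2\prod_{i=n+1}^N\mathrm P(Z(t_i)>0)^{1/6}. \tag{10}
$$

*Proof.* By (8) and Hölder's inequality,
$$\|\mathrm E[(\phi\psi)(X_{2t})\mid X_t]\|_2\le\|\phi(X_{2t})\|_6\,\|\psi(X_{2t})\|_2 .$$
Iterating with the Markov property gives (9). For (10), take $\psi=v(2t,\cdot)$ and $\phi=\mathbf 1_{\psi>0}$ at each step. ∎

Next we construct submartingales from the gaps. Fix a horizon $T\ge1$, put $A=\log(2KT)$ and $b=\kappa A$, and define

$$
W(z)=\max_{\emptyset\ne S\subseteq\{1,\dots,K\}}\Big\{\frac1{|S|}\sum_{l\in S}z_l+A\sum_{i=2}^{|S|}\frac1i\Big\}.
$$

The harmonic sum is borrowed from the analysis of the cup game [11]. The function $W$ is convex, and $\max_lz_l\le W(z)\le\max_lz_l+b-A$. We say that class $l$ *leads* at time $t$ if $W(z)-z_l\le b$ for $z=f(X_t)$. Every class with gap less than $A$ leads. Put

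$$
Z_l(t)=\max\{W(f(X_t))-f_l(X_t),\,b\}+t/T .
$$

Then $u_l(X_t)\le Z_l(t)\le u_l(X_t)+b+1$ on $[0,T]$.

**Lemma 2.4.** *(a) Each $Z_l$ is a submartingale.*

*(b) Let $\tau\le\tau'\le T$ be stopping times and let $\mathcal E\in\mathcal F_\tau$. On $\mathcal E$, let $S$ be an $\mathcal F_\tau$-measurable set of $k_1\ge1$ classes that lead at time $\tau$. Suppose that on $\mathcal E$, at each time in $[\tau,\tau')$, at most $k_2$ classes lead and a fixed class $j$ does not lead. Then*

$$
\mathrm E\Big[\mathbf 1_{\mathcal E}\sum_{l\in S}u_l(X_{\tau'})\Big]\le(k_1+k_2)\big(b+\mathrm E[Z_j(\tau')-Z_j(\tau)]\big).
$$

*Proof.* Call $\pi\in\mathbb R^K$ *flat* at $z$ if it takes its largest value on every class with gap less than $A$. The other classes have $p_l(z)\le e^{-A}$. So if $\pi$ is flat at $f(y)$, equation (5) gives

$$\langle\pi,\mathcal Lf(y)\rangle\ge-\frac{\max\pi-\min\pi}{2T}.$$

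Now let $F$ be convex and piecewise affine. Suppose that for $t\in[\tau,\tau')$ it has a flat subgradient at $f(X_t)$ with entries in $[-k,k]$. Then $F(f(X_t))+kt/T$ is a submartingale on $[\tau,\tau']$. To see this, apply the subgradient inequality along a time partition, use that $f(X_t)-\int_0^t\mathcal Lf(X_s)ds$ is a martingale, and let the mesh tend to zero.

(a) Let $S^*$ attain the maximum in $W(z)$, and let $\bar z$ be the mean of $z$ over $S^*$. Adding a class $i\notin S^*$ changes the value by $(z_i-\bar z+A)/(|S^*|+1)$. Thus $S^*$ contains every class with gap less than $A$, and the subgradient $\pi^*=\mathbf 1_{S^*}/|S^*|$ is flat. The function $\max\{W-z_l,b\}$ therefore has the flat subgradient $0$ if $l$ leads, and $\pi^*-e_l$ otherwise.

(b) The case $\tau=\tau'$ is immediate, since leading classes have gap at most $b$. Work on $\mathcal E\cap\{\tau<\tau'\}$. Put $k=k_1+k_2$ and $h_l=z_l-W(z)+b$, and define

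$$
F_0(z)=\max_{S'\supseteq S,\ |S'|\le k}\ \sum_{l\in S'}h_l,\qquad F(z)=F_0(z)+k\,(W(z)-z_j).
$$

For each $S'$, the coefficient of $W$ in $F$ is $k-|S'|\ge0$, so $F$ is convex. During $[\tau,\tau')$ the maximum is attained when $S'$ is the union of $S$ and the leading classes. The corresponding subgradient $\mathbf 1_{S'}+(k-|S'|)\pi^*-ke_j$ is flat and has entries in $[-k,k]$. Hence $F_0(f(X_t))+kZ_j(t)$ is a submartingale on $[\tau,\tau']$.

At time $\tau$ we have $F_0\ge0$. At time $\tau'$ we have $F_0\le kb-\sum_{l\in S}u_l$, because $h_l\le b-u_l$. Take expectations. By (a), the expected increment of $Z_j$ on the complementary event is nonnegative and may be added. ∎

The central step says that at every large time scale some class has a small gap. Otherwise the lead would have to keep changing hands. By Lemma 2.4 this essentially requires the number of leading classes to keep doubling, which can happen only $\log_2K$ times.

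**Lemma 2.5.** *Let $D_n=\min_l\|u_l(X_{t_n})\|_2$. There is an absolute constant $C_1$ such that*
$$D_n\le C_1\kappa^2n\qquad\text{for all } n\ge n_0:=\lceil C_1(\kappa^2+\log G)\rceil .$$

*Proof.* The sequence $D_n$ is bounded, so we may choose $n\ge n_0$ that maximizes $D_n/n$. Suppose that $\Delta:=D_n>C_1\kappa^2n$. Put

$$\varepsilon=10^{-3},\qquad M=\lfloor\varepsilon n\rfloor,\qquad N=n+2M,\qquad T=t_N .$$

If $C_1$ is large, then $K,G\le T^{1/10}$, $\kappa^4\le\Delta$ and $\kappa(b+1)\le\varepsilon\Delta$.

*Step 1: with high probability, one class never leads.* Let $j$ attain the minimum in $D_N$. By the choice of $n$, we have $\|Z_j(T)\|_2\le(1+3\varepsilon)\Delta$. By (8) and interpolation,

$$
\Delta\le\|Z_j(t_n)\|_2\le\|Z_j(t_{n+1})\|_1^{1/3}\,\|Z_j(t_{n+1})\|_2^{2/3}.
$$

Hence $\mathrm EZ_j(t_{n+1})\ge(1-6\varepsilon)\Delta$, and so

$$
\mathrm E[Z_j(T)-Z_j(t_{n+1})]\le9\varepsilon\Delta. \tag{11}
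$$

Let $\zeta$ be the first time from $t_{n+1}$ on at which $j$ leads, capped at $T$. Optional stopping for $Z_j$ and $Z_j^2$ gives $\mathrm E(Z_j(\zeta)-\Delta)^2\le20\varepsilon\Delta^2$. If $\zeta<T$, then $Z_j(\zeta)\le b+1\le\Delta/2$. Thus $\mathrm P(\zeta<T)\le80\varepsilon$.

*Step 2: classes that may lead have moderate gaps.* Call $l$ *relevant* if, with probability at least $\varepsilon/K$, we have $\zeta=T$ and $l$ leads at some time in $[t_{n+1},t_{n+M}]$. We claim that every relevant class satisfies

$$
\|Z_l(t_{n+M})\|_2\le42K^2\Delta. \tag{12}
$$

Let $\tau$ be the first time from $t_{n+1}$ on at which $l$ leads. Let $\tau'$ be the first subsequent time at which $u_l\ge40K^2\Delta$. Cap both at $\zeta$. Lemma 2.4(b) with $\mathcal E=\{\tau<\zeta\}$, $S=\{l\}$ and $k_2=K$, together with (11), gives $\mathrm P(\tau'<\zeta)\le\varepsilon/(2K)$. Therefore

$$
\mathrm P\big(u_l(X_t)\le40K^2\Delta\text{ for all }t\in[t_{n+M},T]\big)\ge\frac\varepsilon{2K}. \tag{13}
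$$

Let $a=\mathrm Eu_l(X_T)+\kappa^4$. By (6), $\operatorname{Var}u_l(X_T)\le8TG^2a$. Chebyshev's inequality and (13) give $a\le\max\{82K^2\Delta,\,64KTG^2/\varepsilon\}$. For large $C_1$ it follows that $\|Z_l(T)\|_2\le T^2\Delta$.

Put $\alpha_i=\mathrm P(Z_l(t_i)>41K^2\Delta)$ for $n+M<i\le N$. By (9) and (13), $\prod_i(1-\alpha_i)^{1/6}\ge\varepsilon/(2K)$, so $\sum_i\alpha_i\le6\log(2K/\varepsilon)$. Apply (10) to $(Z_l-41K^2\Delta)_+$ and use the inequality of arithmetic and geometric means:

$$
\big\|(Z_l(t_{n+M})-41K^2\Delta)_+\big\|_2\le\Big(\frac{6\log(2K/\varepsilon)}M\Big)^{M/6}T^2\Delta .
$$

Here $T^2\le2^{6M/\varepsilon}$, and $M/\log(2K/\varepsilon)$ tends to infinity with $C_1$, uniformly in $K$. For large $C_1$ the right side is thus at most $\Delta$, which proves (12).

*Step 3: a relevant class rarely has a small gap.* Let $\nu_l$ count the indices $n<i\le n+M$ with $Z_l(t_i)\le\Delta/2$, and let $\beta_i=\mathrm P(Z_l(t_i)\le\Delta/2)$. We have $\|Z_l(t_n)\|_2\ge\Delta$. So (10), applied to $(Z_l-\Delta/2)_+$, and (12) give $\prod_i(1-\beta_i)^{-1/6}\le84K^2$. By (9),

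$$\mathrm E\,2^{\nu_l/6}\le\prod_i(1+\beta_i)^{1/6}\le84K^2 .$$

Hence, with probability at least $1-\varepsilon$, all relevant classes have $\nu_l\le6\log_2(84K^3/\varepsilon)\le100\kappa$.

*Step 4: some relevant class often has a small gap.* For $0\le r\le\lfloor\kappa\rfloor$, let $\tau_r$ be the first time from $t_{n+1}$ on at which at least $2^r$ classes lead, capped at $\zeta$. Then $\tau_0=t_{n+1}$ and $\tau_{\lfloor\kappa\rfloor}=\zeta$. If $\tau_r<\zeta$, let $S_r$ consist of the first $2^r$ classes that lead at $\tau_r$.

Say that the interval $[\tau_r,\tau_{r+1})$ *fails* if the mean gap over $S_r$ reaches $\Delta/6$ in it. Apply Lemma 2.4(b) with $k_1=2^r$ and $k_2=2^{r+1}$, stopping at the time of failure or at $\tau_{r+1}$. The probability of failure is at most

$$\frac{18}\Delta\big(b+\mathrm E[Z_j(\tau_{r+1})-Z_j(\tau_r)]\big).$$

By (11), these probabilities sum to at most $180\varepsilon$.

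Since $(80+1+1+180)\varepsilon<1$, there is a path with all of the following properties:

- $\zeta=T$;
- only relevant classes lead during $[t_{n+1},t_{n+M}]$;
- every relevant class has $\nu_l\le100\kappa$;
- no interval fails.

On this path some interval $[\tau_r,\tau_{r+1})$ contains at least $M/\kappa$ of the times $t_{n+1},\dots,t_{n+M}$. The classes in $S_r$ are then relevant. At each of these times at least half of them have gap at most $\Delta/3$, and hence $Z_l\le\Delta/2$. So one of them has $\nu_l\ge M/(2\kappa)$. This gives $M\le200\kappa^2$, which is false for large $C_1$. ∎

**Proposition 2.2.** *For a regular Euclidean problem with $4\lambda/K=1$, we have $G\le C$. In particular (2) holds.*

*Proof.* Fix $l$, let $c$ be a predicted class at $x$, and put $t=u_l(x)+\kappa^4$. Take $n=\max\{n_0,\lceil\log_2t\rceil\}$ and $T=t_n$. By Lemmas 2.5 and 2.4(a), some class $j$ satisfies

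$$P_tu_j(x)\le D_n+b+1\le C\kappa^2n\le Ct\log G,$$

where we used $\kappa^2\le\sqrt t$. For every class $i$ we have $u_i=u_j+f_j-f_i$ and $|P_tf_i-f_i|\le t$. Therefore $P_tu_i(x)\le u_i(x)+Ct\log G$.

Let $i\in\{c,l\}$ and $h=u_i+t$. Then $t\le P_th(x)\le Ct\log G$ and $\|\nabla h\|^2\le4G^2h$. By (6), $P_t(h^2)\le(1+8G^2)(P_th)^2$ at $x$. Now (7) gives

$$\|\nabla P_tu_i(x)\|\le C\sqrt t\,(\log G)^{3/2}.$$

Finally,

$$f_c-f_l=P_t(u_l-u_c)-\int_0^tP_s\mathcal L(f_c-f_l)\,ds,$$

and by (6) the gradient of the integral has norm at most $2\sqrt{2t}$. Wherever $u_l$ is differentiable, $\nabla u_l(x)=\nabla(f_c-f_l)(x)$. Thus

$$\|\nabla u_l\|\le C(\log G)^{3/2}\sqrt{u_l+\kappa^4}$$

almost everywhere. By the definition of $G$ this gives $G\le C(\log G)^{3/2}$, so $G$ is bounded by an absolute constant. ∎

## 3 Tightness of the Guarantee

The radius in (3) is linear in small margins and grows like the square root of large margins. Both regimes occur, already in one dimension.

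**Proposition 3.1.** *For all $K\ge2$, $\lambda>0$ and $m>0$, there are a log-concave distribution on an interval and class probabilities $\eta$ such that the minimizer has a point of margin $m$ within distance*

$$16\sqrt{\frac\lambda K}\;\frac m{\sqrt{m+1}}$$

*of its decision boundary.*

*Proof.* Rescale so that $4\lambda/K=1$. Put $x_1=5\sqrt{m+1}$, and take the density proportional to $e^{x/x_1}$ on $(0,x_2)$, where $x_2>x_1$. Define $g$ by $g(0)=-1$, $g'(0)=0$ and

$$\mathcal Lg=\tfrac14\ \text{ on }(0,x_1),\qquad\mathcal Lg=-\gamma\ \text{ on }(x_1,x_2),$$

with $\gamma>0$ chosen so that $g'(x_2)=0$. Then $0\le g'(x)\le\frac{x_1}4e^{1-x/x_1}$, so $-1\le g\le x_1^2$. Also $\gamma\to0$ as $x_2\to\infty$. For large $x_2$ we therefore have $-\sigma(-g)\le\mathcal Lg\le\sigma(g)$.

Let $f=(g/2,-g/2,-z,\dots,-z)$ with $z=m+\log K$. Then $p_1(f)+p_2(f)\ge1/2$, so $\eta=p(f)-\mathcal Lf$ is a probability vector. Each class has probability $\int p_l(f)\,d\mu>0$. The function $f$ solves (5), so by convexity it is the minimizer, up to an additive constant.

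On $[0,x_1]$ we have $x/(4e)\le g'\le x/4$. This implies $g(x_1)\ge m$ and $g'\ge\frac14\sqrt{1+g}$. The point where $g=m$ has margin $m$. Its distance from the zero of $g$ is at most $8(\sqrt{1+m}-1)\le8m/\sqrt{1+m}$. ∎

Thus (3) is optimal up to an absolute constant when $K=2$ or $m\ge\kappa^4$, and up to $O(\kappa^2)$ in all cases.

**Proposition 3.2.** *Without log-concavity, no positive radius depending only on $K$, $\lambda$ and the margin can be guaranteed.*

*Proof.* Take $K=2$, $\lambda=1$ and any $\delta>0$. Let the density be proportional to $\delta/8$ for $|x|\le\delta$ and to $1$ for $\delta<|x|<\pi+\delta$. Let $g$ be the odd function equal to $x/\delta$ on $[0,\delta]$ and to $1+\frac14\sin\frac{x-\delta}2$ beyond.

The product of the density and $g'$ is continuous and vanishes at the endpoints. Moreover $|g|\le5/4$ and $|\mathcal Lg|\le1/16<\sigma(-5/4)$. So $g$ is the minimizer for the class probabilities $\eta_1=\sigma(g)-\mathcal Lg$ and $\eta_2=1-\eta_1$. It has margin $1$ at distance $\delta$ from its decision boundary. ∎

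## 4 Certified Accuracy of the Regularized Classifier

A guarantee in terms of the margin is useful if most inputs are classified correctly with a sizeable margin. This holds whenever the task admits a robust classifier.

**Proposition 4.1.** *In the setting of Theorem 2.1, let $X\sim\mu$ and $\eta_l(x)=\mathrm P(Y=l\mid X=x)$. Suppose that some classifier $h:\mathcal X\to\{1,\dots,K\}$ has robust error at most $\epsilon\in(0,\frac12]$ at radius $\rho$, that is,*

$$\mathrm P\big(h(x')\ne Y\text{ for some }x'\in\mathcal X\text{ with }\|x'-X\|<\rho\big)\le\epsilon .$$

*Take $\lambda=K\rho^2$. Then, with probability at least $1-16\epsilon\log^2(K/\epsilon)$, the minimizer classifies $X$ correctly and (3) certifies the radius $\rho/(C\kappa^2)$.*

*Proof.* Put $B=\log(K/\epsilon)\ge1$ and

$$\tilde f_l(x)=B\min\{1,\operatorname{dist}(x,\{h\ne l\})/\rho\}.$$

At each point at most one component is nonzero. Where $h$ is robustly correct, the loss of $\tilde f$ is at most $Ke^{-B}=\epsilon$, and its gradient vanishes almost surely. Elsewhere the loss is at most $2B$, and the penalty term in (1) is at most $2B^2$. Hence $J(f)\le J(\tilde f)\le5\epsilon B^2$.

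If $f_Y(X)-\max_{l\ne Y}f_l(X)<1$, the loss exceeds $\log(1+e^{-1})>5/16$. Markov's inequality and (3) finish the proof. ∎

For two classes, penalizing the mean squared $1$-norm of the gradient therefore recovers a constant fraction of the achievable $\infty$-norm radius, in every dimension, at the cost of logarithmic factors in the error.

**Outlook.** For log-concave inputs, the averaged penalty of [14] enforces the pointwise bound for which it was introduced as a proxy. We do not know whether $\kappa^4$ can be replaced by a constant, or whether the multi-class result extends to other norms. The main practical question is under which conditions a model trained on finitely many samples is uniformly close to the population minimizer, so that it inherits the guarantee.
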